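\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A pigeonhole proof of the reversal bias theorem\\ for the Minimax social choice correspondence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Suppose that $h\ge 2$ voters strictly rank $n\ge 2$ alternatives. Bubboloni and Gori defined three types of reversal bias and found, for each type, all the pairs $(h,n)$ at which the Minimax social choice correspondence is immune to it. We give a short, self-contained proof of their full theorem, using one pigeonhole inequality and two constructions in place of their analysis of majority graphs. The proof also explains the exceptional pairs: the bias of type 1 occurs exactly when $h-2\lceil h/(n-1)\rceil\ge 2$, and that of type 2 exactly when the same number is positive.
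\end{abstract}

\vspace{4mm}

\noindent \textbf{Keywords:} reversal bias; Minimax social choice correspondence; pigeonhole principle.

\vspace{2mm}

\noindent \textbf{JEL classification:} D71.

\noindent \textbf{MSC classification:} 91B12, 91B14.

\section{Introduction}

Suppose that each of the $h\ge 2$ members of a committee submits a strict ranking of $n\ge 2$ alternatives, and that a social choice correspondence ({\sc scc}) turns this preference profile into a nonempty set of winners. If every ranking is turned upside down, one expects a former winner to lose. Saari (1994) and Saari and Barney (2003) studied how voting procedures can fail that expectation.

The Minimax {\sc scc}, which chooses the alternatives that do best in their worst pairwise contest, is one such procedure. Take four members and five alternatives, with the rankings given, from best to worst, by the columns of
\[
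\left[
\begin{array}{cccc}
5&5&3&4\\
1&2&4&1\\
2&3&1&2\\
3&4&2&3\\
4&1&5&5
\end{array}
\right].
\]
Alternative $5$ ties all its contests, while every other alternative loses some contest by one vote to three. Both facts remain true after reversal, so $5$ is the only winner in both cases.

Bubboloni and Gori (2016) distinguish three degrees of this phenomenon. In each of them, some alternative wins both at a profile and at its reversal. The {\it reversal bias} is of type 1 if that alternative wins alone both times, of type 2 if it wins alone at the first profile, and of type 3 if the outcome at the first profile is not a complete tie. Their main result is the following.\footnote{Theorem A collects their Theorems A, B and C. It is Theorem 2 in their paper and Theorem \ref{main} below. Our references to their paper follow its arXiv version.}

\begin{thmA}[Bubboloni and Gori]
For $h,n\ge 2$, the Minimax {\sc scc} avoids the reversal bias
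\begin{itemize}
\item[(i)] of type 1 exactly when $h\le 3$, $n\le 3$ or $(h,n)\in\{(4,4),(5,4),(7,4),(5,5)\}$;
\item[(ii)] of type 2 exactly when $h=2$, $n\le 3$ or $(h,n)=(4,4)$;
\item[(iii)] of type 3 exactly when $n=2$ or $(h,n)=(3,3)$.
\end{itemize}
\end{thmA}

Their proof is the only earlier one we know. It describes the Minimax {\sc scc} through majority thresholds and develops seventeen auxiliary statements on the associated directed graphs, drawing on earlier results about majority cycles. It then treats the exceptional pairs one by one.

We prove Theorem A directly from the definition of the {\sc scc}, without using any outside result. The idea is to delete a winner and compare it with the alternative that then has the most first places, of which it has at least $\lceil h/(n-1)\rceil$. This gives one inequality (Proposition \ref{key}). Applied to a profile and to its reversal, the inequality yields the necessity of both conditions in the next theorem, and one construction yields their sufficiency.\footnote{Theorem B is Proposition \ref{types12} below.}

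\begin{thmB}
For $h,n\ge 2$, put $\delta=h-2\lceil h/(n-1)\rceil$. The Minimax {\sc scc} suffers the reversal bias of type 1 exactly when $\delta\ge 2$, and that of type 2 exactly when $\delta\ge 1$.
\end{thmB}

The proof of Theorem B does not distinguish between even and odd $h$ and singles out no pair $(h,n)$. Parts (i) and (ii) of Theorem A follow by evaluating $\delta$. Part (iii) needs one more construction and a remark on the pair $(3,3)$. As a by-product, we find all the pairs $(h,n)$ at which a Condorcet loser can win, or win alone (Corollary \ref{loser}), a problem posed in the introduction of Bubboloni and Gori (2016).

Several ingredients come from earlier work. It is classical that, among $m$ alternatives, one obtains at least $h/m$ votes in each of its pairwise contests (see Kramer (1977) and Greenberg (1979)). Proving this by counting first places, and showing its sharpness by rotating a fixed ranking, are standard arguments. Elkind, Faliszewski and Slinko (2011) use that bound and cyclic profiles to study cloning under Minimax. A close relative of Proposition \ref{key} is Theorem 2 in Kondratev and Nesterov (2020), which implies that, for $n\ge 3$, Minimax never selects an alternative ranked last by more than $\frac{n-2}{n-1}h$ voters. Our construction for types 1 and 2 is an explicit form of the one in Propositions 23 and 24 of Bubboloni and Gori (2016), and some of their examples for type 3 consist of rotations, as ours do. What we add is the inequality linking the scores of a winner before and after reversal, and the resulting uniform treatment of all the pairs $(h,n)$.

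\section{Preliminary definitions}

Fix integers $h,n\ge 2$. The individuals form the set $H=\{1,\ldots,h\}$ and the alternatives form the set $N=\{1,\ldots,n\}$. A linear order is written as a column vector listing the alternatives from best to worst. A {\it preference profile} $p$ assigns to each $i\in H$ a linear order $p_i$ on $N$, and $x>_{p_i}y$ means that $i$ ranks $x$ above $y$. We write $\mathcal{P}$ for the set of profiles and $p^r$ for the profile obtained from $p$ by reversing every $p_i$.

A {\sc scc} is a map $C$ sending each $p\in\mathcal{P}$ to a nonempty subset of $N$. It {\it suffers the reversal bias of type $j$} if there are $p\in\mathcal{P}$ and $x\in C(p)\cap C(p^r)$ such that
\[
\begin{array}{ll}
C(p)=C(p^r)=\{x\} & \mbox{for } j=1,\\
C(p)=\{x\} & \mbox{for } j=2,\\
C(p)\neq N & \mbox{for } j=3.
\end{array}
\]
Otherwise it is {\it immune} to that bias.\footnote{These are the formal definitions of Bubboloni and Gori (2016). In their introduction, type 3 also requires $C(p^r)\neq N$. Our examples in Section \ref{proof3} meet this further requirement, so the proof covers both versions.}

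\section{The Minimax {\sc scc}}

For $p\in\mathcal{P}$ and distinct $x,y\in N$, let $w_p(x,y)=|\{i\in H: x>_{p_i}y\}|$, so that
\[
w_{p^r}(x,y)=w_p(y,x)=h-w_p(x,y).
\]
The {\it score} of $x$ and the Minimax {\sc scc} $M$ are given by\footnote{This is the form used by Fishburn (1977). Equivalently, $M(p)$ consists of the minimizers of the greatest pairwise defeat $\max_{y\neq x}w_p(y,x)=h-s_p(x)$.}
\[
s_p(x)=\min_{y\in N\setminus\{x\}}w_p(x,y),\qquad M(p)=\underset{x\in N}{\mathrm{argmax}}\ s_p(x).
\]
Clearly $s_p(x)$ is at least the number of individuals who rank $x$ first in $p$. Moreover, choosing any $y\neq x$, we get
\begin{equation}\label{sum}
s_p(x)+s_{p^r}(x)\le w_p(x,y)+w_p(y,x)=h.
\end{equation}
Throughout the paper we put
\[
c=\left\lceil \frac{h}{n-1}\right\rceil,\qquad \delta=h-2c.
\]

\begin{proposition}\label{key}
Let $p\in\mathcal{P}$ and $x\in M(p)$. Then $s_p(x)\ge\min\{c,\,s_{p^r}(x)\}$, and the inequality is strict if $M(p)=\{x\}$.
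\end{proposition}

\begin{proof}
Every individual has a favourite among the $n-1$ alternatives other than $x$. By the pigeonhole principle, some $y\neq x$ is the favourite of at least $c$ individuals. Thus $w_p(y,z)\ge c$ for all $z\in N\setminus\{x,y\}$, while $w_p(y,x)=w_{p^r}(x,y)\ge s_{p^r}(x)$. Hence $s_p(y)\ge \min\{c,\,s_{p^r}(x)\}$. Finally, $s_p(x)\ge s_p(y)$, with strict inequality if $M(p)=\{x\}$.
\end{proof}

Among the pairs of integers $h,n\ge 2$, consider the sets
\begin{align*}
T_1&=\{(h,n): h\le 3 \mbox{ or } n\le 3\}\cup\{(4,4),(5,4),(7,4),(5,5)\},\\
T_2&=\{(h,n): h=2 \mbox{ or } n\le 3\}\cup\{(4,4)\},\\
T_3&=\{(h,n): n=2\}\cup\{(3,3)\}.
\end{align*}

\begin{theorem}[Bubboloni and Gori]\label{main}
For each $j\in\{1,2,3\}$, $M$ is immune to the reversal bias of type $j$ exactly when $(h,n)\in T_j$.
\end{theorem}

\section{Proof of Theorem \ref{main}}

We deduce the theorem from two propositions, proved in Sections \ref{proof12} and \ref{proof3}.

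\begin{proposition}\label{types12}
$M$ suffers the reversal bias of type 1 if and only if $\delta\ge 2$, and that of type 2 if and only if $\delta\ge 1$.
\end{proposition}

\begin{proposition}\label{type3}
$M$ suffers the reversal bias of type 3 if and only if $(h,n)\notin T_3$.
\end{proposition}

Given these, we only have to check that $\delta\le 1$ describes $T_1$ and $\delta\le 0$ describes $T_2$. If $n\le 3$, then $c\ge h/2$, so $\delta\le 0$. If $n\ge 4$ and $h\ge 8$, then $c\le (h+2)/3$, so $\delta\ge (h-4)/3>1$. The remaining values of $\delta$ are
\[
\begin{array}{c|cccccc}
 & h=2 & h=3 & h=4 & h=5 & h=6 & h=7\\
\hline
n=4 & 0&1&0&1&2&1\\
n=5 & 0&1&2&1&2&3\\
n\ge 6 & 0&1&2&3&\ge 2&\ge 3
\end{array}
\]
Here $\delta=0$ for $h=2$ and for $(4,4)$, while $\delta=1$ for $h=3$ and for $(5,4)$, $(7,4)$, $(5,5)$, as required.

\subsection{Rotations}

Both constructions rest on the following observation. Given $2\le m\le n$, the {\it rotations} of $\{1,\ldots,m\}$ are the orders
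\[
q_t=[t,\ldots,m,1,\ldots,t-1]^T,\qquad t\in\{1,\ldots,m\}.
\]
In the next lemma, $y-1$ and $y+1$ are read modulo $m$.

\begin{lemma}\label{rot}
Let $p\in\mathcal{P}$ be such that every individual orders $\{1,\ldots,m\}$ by a rotation, and let $k_t$ be the number of those who use $q_t$. Then, for every $y\in\{1,\ldots,m\}$,
\[
s_p(y)\le k_y\quad\mbox{and}\quad s_{p^r}(y)\le k_{y+1},
\]
with equality in both if $m=n$.
\end{lemma}

\begin{proof}
The only rotation placing $y$ above $y-1$ is $q_y$. Thus $w_p(y,y-1)=k_y$ and $w_{p^r}(y,y+1)=w_p(y+1,y)=k_{y+1}$, which gives the inequalities. If $m=n$, then $y$ is ranked first $k_y$ times in $p$ and $k_{y+1}$ times in $p^r$, which gives the opposite ones.
\end{proof}

\subsection{Proof of Proposition \ref{types12}}\label{proof12}

Suppose that $M(p)=\{x\}\subseteq M(p^r)$, and put $a=s_p(x)$ and $b=s_{p^r}(x)$. Proposition \ref{key}, applied to $p$ and to $p^r$, gives
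\[
a>\min\{c,b\},\qquad b\ge\min\{c,a\}.
\]
If $a\le c$, the second inequality gives $a\le b$, and the first one fails. So $a\ge c+1$, and then $b\ge c$. By \eqref{sum}, $h\ge a+b\ge 2c+1$, that is, $\delta\ge 1$. If also $M(p^r)=\{x\}$, the second inequality is strict, so that $b\ge c+1$ and $\delta\ge 2$.

Conversely, suppose that $\delta\ge 1$, which rules out $n=2$. Since $h\le (n-1)c$, we can give each individual a rotation of $\{1,\ldots,n-1\}$ without using any rotation more than $c$ times. Given $a\in\{0,\ldots,h\}$, insert the alternative $n$ at the top of $a$ of these orders and at the bottom of the others. By construction and by Lemma \ref{rot}, the resulting profile $p$ satisfies
\begin{equation}\label{scores}
s_p(n)=a,\qquad s_{p^r}(n)=h-a,\qquad s_p(y),\,s_{p^r}(y)\le c\quad\mbox{for all } y\neq n.
\end{equation}
Take $a=c+1$, so that $h-a=c+\delta-1\ge c$. Then $M(p)=\{n\}\subseteq M(p^r)$, and if $\delta\ge 2$ we also have $M(p^r)=\{n\}$. \qed

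\subsection{Proof of Proposition \ref{type3}}\label{proof3}

Let $(h,n)\in T_3$. We claim that $M(p)$ is always a singleton or the whole of $N$. This is obvious for $n=2$, so let $h=n=3$. If $s_p(x)\ge 2$ for some $x$, then $s_p(y)\le w_p(y,x)\le 1$ for all $y\neq x$, and $M(p)=\{x\}$. Otherwise no alternative is ranked first twice. Each is then ranked first once, all scores equal $1$, and $M(p)=N$. By the claim, a bias of type 3 would be a bias of type 2. Proposition \ref{types12} excludes this, because $n\le 3$ gives $\delta\le 0$.

Now let $(h,n)\notin T_3$, so that $n\ge 3$. Take a profile $p$ made of rotations of $N$, with
\[
k_1=k_2=\lfloor h/2\rfloor,\qquad k_3=h-2\lfloor h/2\rfloor\le 1,\qquad k_t=0\quad\mbox{for } t>3.
\]
The largest of these numbers is $k_1=k_2\ge 1$. Also $k_n<k_1$, since either $k_n=0$, or $n=3$ and $h$ is odd, in which case $h\ge 5$ and $k_1\ge 2$. By Lemma \ref{rot}, $s_p(y)=k_y$ and $s_{p^r}(y)=k_{y+1}$ for all $y\in N$, with indices modulo $n$. Therefore $1\in M(p)\cap M(p^r)$, while $n\notin M(p)$ and $n-1\notin M(p^r)$. \qed

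\section{The Condorcet loser}

The proof of Theorem \ref{main} is complete, and we close with another use of the same argument. An alternative $x$ is a {\it Condorcet loser} at $p$ if $w_p(y,x)>h/2$ for all $y\neq x$, that is, if $s_{p^r}(x)>h/2$. Bubboloni and Gori (2016) observed that $M$ never selects such an alternative when $(h,n)\in T_2$, and never selects it alone when $(h,n)\in T_1$, and they asked for the exact conditions.\footnote{For a computational study of the smallest instances of common voting paradoxes, see Brandt, Matth\"aus and Saile (2022).}

\begin{corollary}\label{loser}
$M$ selects a Condorcet loser at some profile if and only if $\delta\ge 1$. It selects a Condorcet loser as the only winner at some profile if and only if $\delta\ge 3$.
\end{corollary}

\begin{proof}
Let $x\in M(p)$ be a Condorcet loser. By \eqref{sum}, $s_p(x)<h/2<s_{p^r}(x)$. Proposition \ref{key} then gives $c\le s_p(x)<h/2$, so $\delta\ge 1$. If $M(p)=\{x\}$, it gives $c+1\le s_p(x)<h/2$, so $\delta\ge 3$.

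For the converses, use \eqref{scores} with $a=c$ when $\delta\ge 1$, and with $a=c+1$ when $\delta\ge 3$. In both cases $h-a>h/2$, so $n$ is a Condorcet loser. It is a winner in the first case and the only winner in the second.
\end{proof}

\section*{References}

\noindent Brandt, F., Matth\"aus, M., Saile, C., 2022. Minimal voting paradoxes. Journal of Theoretical Politics 34, 527-551.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. On the reversal bias of the Minimax social choice correspondence. Mathematical Social Sciences 81, 53-61. arXiv:1508.05948.
\vspace{2mm}

\noindent Elkind, E., Faliszewski, P., Slinko, A., 2011. Cloning in elections: finding the possible winners. Journal of Artificial Intelligence Research 42, 529-573. arXiv:1401.4602.
\vspace{2mm}

\noindent Fishburn, P.C., 1977. Condorcet social choice functions. SIAM Journal on Applied Mathematics 33, 469-489.
\vspace{2mm}

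\noindent Greenberg, J., 1979. Consistent majority rules over compact sets of alternatives. Econometrica 47, 627-636.
\vspace{2mm}

\noindent Kondratev, A.Y., Nesterov, A.S., 2020. Measuring majority power and veto power of voting rules. Public Choice 183, 187-210. arXiv:1811.06739.
\vspace{2mm}

\noindent Kramer, G.H., 1977. A dynamical model of political equilibrium. Journal of Economic Theory 16, 310-334.
\vspace{2mm}

\noindent Saari, D.G., 1994. {\it Geometry of voting}. Studies in Economic Theory, Volume 3. Springer.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17-31.

\end{document}
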